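# A Planted-Clique Barrier for Principal Community Detection and Vertex Classification at $n^{2/3}$ Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal graph encoder embedding is Bayes optimal when the model and its principal communities are known. In this paper, we determine how much of that guarantee survives when both must be learned from a labelled graph. We consider undirected stochastic block models with $n$ vertices in $K$ equal communities, edge probabilities at most $1/2$, and a known bound $s$ on the number of principal communities. Error is measured on the worst class.

We find the class separation needed for classification up to a constant factor, and show that exhaustive search matches an oracle that knows the principal communities. If $K\le n^{2/3}$, two simple community scores do equally well, at the computational cost of the encoder embedding. Under the planted clique hypothesis, the exponent $2/3$ cannot be raised. For $K=n^{\alpha}$ with $2/3<\alpha<1$, there are random models on which exhaustive search has vanishing error, while every polynomial-time classifier mislabels almost all test vertices from principal communities. Under the same hypothesis, the two scores are optimal among polynomial-time methods up to a factor $n^{o(1)}$ whenever $K$, $n/K$ and $s$ grow as powers of $n$. For scores that use only the edges touching one community, we prove the corresponding detection barrier unconditionally.

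## I. Introduction

Labelled graphs often have many small communities, and only some of them help to identify the class of a new vertex. The graph encoder embedding [1] represents a vertex by its average connectivity to each of the $K$ communities. Shen, Dong, Priebe, Larson, Trinh and Park [2] call a community *principal* if the expected connectivity to it varies across vertices, and *redundant* otherwise. They prove that deleting the redundant coordinates preserves the Bayes error, and they estimate the principal communities by a score based on the range of the class means.

Their theorems concern the population. They leave open how weak a principal community can be and still be found, whether a better score exists, and whether any fast method can classify as well as one that is told the principal communities.

This paper answers these questions for block models with $m=n/K$ labelled vertices per community and at most $s$ principal communities. Let $I$ be the smallest squared Hellinger separation between two distinguishable classes, which governs the Bayes error. Ignoring logarithms, the separation needed for error $n^{-2}$ in every class is

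$$I\asymp 1+(s/m)^{3/4},$$

whether or not the principal communities are known. A fast method based on two community scores needs the additional term

$$\min\{s,\sqrt K\}/m .$$

Under the planted clique hypothesis, every polynomial-time method needs this term too, up to $n^{o(1)}$. It is harmless when $K\le m^2$, that is, when $K\le n^{2/3}$. Beyond that point it can exceed the statistical requirement by a power of $n$. Thus a computational gap occurs even though every training label is known.

The closest earlier work falls into three groups.

- For block models with a fixed number of communities, the Chernoff–Hellinger divergence determines optimal recovery [3], [4]. The computational gaps studied for many communities [5], [6] and for biclustering [7] concern hidden labels.
- The principal communities form a hidden submatrix of the block matrix. Submatrix detection is studied in [8]–[11], and with inhomogeneous signals in [12]. We borrow the scan statistic from this literature, and the change of measure in our reduction follows [9]–[11]. Our upper bounds allow an arbitrary unknown pattern inside the submatrix, and our lower bound concerns the prediction of a label.
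- Classification between two unknown discrete distributions is studied under total variation separation in [13]–[15]. Our statistical lower bound adapts the mixtures of heavy and light coordinates used in [14], [16], [17]. The exponent $3/4$ already appears in two-sample testing under Hellinger separation [17].

To our knowledge, the threshold $n^{2/3}$ and the matching polynomial-time rates are new. All proofs are in the appendix.

## II. The Main Method

The method has a fast version and an exhaustive version, which differ only in Step 4.

### A. Principal Embedding with Two Community Scores

- **Input**: An adjacency matrix $\mathbf A$ with $m$ labelled vertices in each of $K$ communities, a bound $s$, and the edges from a test vertex to these vertices. The exhaustive version also takes a target error $e^{-L}$.
- **Step 1 (Encoder Counts)**: Put $r=\lfloor m/5\rfloor$. In each community fix five disjoint groups of $r$ vertices, numbered $0,\dots,4$. For $j=1,\dots,4$, let $N^j(y,k)$ count the edges between group $j$ of community $y$ and group $0$ of community $k$. Let $T(k)$ count the edges from the test vertex to group $0$ of community $k$.
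- **Step 2 (Stabilization)**: Put $X^j(y,k)=\sqrt{N^j(y,k)}$ for $j=1,2$. Let $\hat\theta$ be a median of the $K$ column means of $X^1$, and set
$$G(y,k)=(X^1(y,k)-\hat\theta)(X^2(y,k)-\hat\theta).$$
- **Step 3 (Community Scores)**: Compute
$$\operatorname{range}(k)=\max_yX^1(y,k)-\min_yX^1(y,k),\qquad \operatorname{energy}(k)=\sum_yG(y,k).$$
- **Step 4 (Selection)**: If $s\ge K/2$, put $\hat D=\{1,\dots,K\}$. Otherwise, the *fast version* takes $\hat D$ to be the union of the top $s$ communities under each score. The *exhaustive version* takes a maximizer, over $|S|\le s$, of
$$\sum_{y,k\in S}G(y,k)-C_0(\sqrt{sL}+L)|S|,$$
where $C_0$ is an absolute constant fixed in the appendix.
- **Step 5 (Classification)**: For classes $y\ne z$, define
$$U_{yz}=\sum_{k\in\hat D}\frac{N^3(y,k)-N^3(z,k)}{N^3(y,k)+N^3(z,k)+1}\left(T(k)-\frac{N^4(y,k)+N^4(z,k)}{2r}\right).$$
Start with candidate $1$. For $z=2,\dots,K$, replace the current candidate $y$ by $z$ if $U_{zy}>0$.
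- **Output**: The set $\hat D$, which has at most $2s$ elements, and the final candidate $\hat y$.

### B. On the Community Scores

The vector $T/r$ is the encoder embedding of the test vertex with respect to group $0$, and $N^j(y,\cdot)/r^2$ is a class mean of that embedding. Apart from the square root, the range score is the numerator of the score in [2]. The energy score is a version of the variance of the class means, which [2] mentions as an alternative.

The range detects one large deviation, and the energy detects many small ones. The square root is the classical variance stabilizer for counts. Multiplying two independent copies removes the bias caused by noise.

### C. Computational Complexity

For a graph with $e(\mathbf A)$ edges, the fast version trains in time $O(n+K^2+e(\mathbf A))$. This is within the $O(nK+e(\mathbf A))$ cost of the encoder embedding. Given $T$, classification takes time $O(Ks)$.

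## III. Model Definition and Supporting Theory

Throughout, $n=Km$, $m\ge64$, $8\le s\le K$, $0\le\rho\le1/16$ and $L\ge\log n$. The letters $c,C$ denote positive absolute constants.

### A. The Block Model and Its Separation

Let $B\in[0,1/2]^{K\times K}$ be symmetric. Vertices of classes $y$ and $k$ are joined independently with probability $B(y,k)$, and the test vertex follows the same rule. In this model, the set $D$ of principal communities of [2] indexes the nonconstant columns of $B$. By symmetry, all entries outside $D\times D$ have a common value $p$.

**Definition 1.** Two classes are *equivalent* if their rows in $B$ agree. The error of a classifier is

$$\operatorname{Err}(\hat y,B)=\max_y\ \Pr(\hat y\text{ is not equivalent to }y\mid\text{the test vertex has class }y),$$

where the probability includes the training graph. The *separation* is

$$I(B)=\min_{y,z\text{ not equivalent}}\ m\sum_{k}\left(\sqrt{B(y,k)}-\sqrt{B(z,k)}\right)^2 .$$

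Let $\mathcal B(s,\rho,I)$ consist of the symmetric $B\in[\rho,1/2]^{K\times K}$ with $|D|\le s$ and $I(B)\ge I$.

The Hellinger affinity of two Bernoulli laws with parameters $a,b\le1/2$ lies between $1-(\sqrt a-\sqrt b)^2$ and $1-(\sqrt a-\sqrt b)^2/2$. When $B$ is known, the usual affinity bounds therefore give

$$\tfrac14e^{-4I(B)}\le\min_{\hat y}\operatorname{Err}(\hat y,B)\le Ke^{-I(B)/2}.\tag{1}$$

The error averaged over classes is within a factor $K$ of $\operatorname{Err}$. If $\operatorname{Err}\le n^{-2}$, then $n$ test vertices are all classified correctly with probability at least $1-1/n$.

### B. The Statistical Limit

Put $v=\min\{1,m^2\rho\}$ and, with $1/0=\infty$,

$$I_{\rm stat}=L+\min\left\{\Big(\frac sm\Big)^{3/4}L^{1/4},\ \frac1v\Big(\frac{sL}m\Big)^{1/2}\right\}.$$

**Theorem 1.**

1. *If $I\ge CI_{\rm stat}$, the exhaustive version has $\operatorname{Err}\le e^{-L}$ on $\mathcal B(s,\rho,I)$. If also $s<K/2$, it returns $\hat D=D$ with probability at least $1-e^{-L}$.*
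2. *If $L\le ms$ and $I\le cI_{\rm stat}$, every classifier has $\operatorname{Err}>e^{-L}$ for some $B\in\mathcal B(s,\rho,I)$, even if it is given $D$.*

Thus knowledge of $D$ is worth at most a constant factor in separation. By (1), knowledge of $B$ would allow a separation of order $L$. That order remains sufficient for unknown $B$ exactly when $s=O(mL)$.

### C. Detection by Community Scores

Put

$$I_{\rm score}=\frac{\min\{sL,\sqrt{KL}\}}{m}.$$

**Theorem 2.** *If $I\ge C(I_{\rm stat}+I_{\rm score})$ and $B\in\mathcal B(s,\rho,I)$, the fast version returns $\hat D\supseteq D$ with probability at least $1-e^{-L}$, and has $\operatorname{Err}\le e^{-L}$.*

The range score gives the term $sL$, and the energy score gives $\sqrt{KL}$. Since $\rho=0$ is allowed, the theorem places no lower bound on the edge probabilities and no bound on their ratios.

### D. Lower Bounds for Detection

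The following example spreads the signal of each principal community over many entries, each below the noise level.

**Definition 2.** Let $2\le\kappa<K$, let $(\log n)/m^2\le p\le1/4$, and put

$$\varepsilon=\frac1{100\,m\sqrt{p\log n}}.$$

In the *random sign model*, $D$ is a uniformly random set of $\kappa$ communities. For each unordered pair of distinct $y,k\in D$, set $B(y,k)=B(k,y)=p(1\pm\varepsilon)$ with an independent fair sign. All other entries equal $p$.

The principal communities are exactly $D$. We check in the appendix that, if $\kappa\to\infty$, then with probability $1-o(1)$ each principal class is equivalent only to itself and

$$I(B)\ge\frac{c\,\kappa}{m\log n}.\tag{2}$$

Call a score *local* if its value for community $k$ is a function of the edges with an endpoint in that community. The score of [2] is local when computed from the unnormalized embedding.

**Theorem 3.** *In the random sign model, let $\kappa\to\infty$ and $\kappa=o(\sqrt K)$. For every local score, a uniformly chosen principal community scores strictly higher than a uniformly chosen redundant community with probability at most $1/2+o(1)$.*

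For methods that use the whole graph, including the normalized score of [2], we use a standard assumption.

**Planted clique hypothesis** ([11, Conjecture 3.1], at density $1/2$). Suppose $\limsup\log\kappa/\log K<1/2$. Consider testing $G(K,1/2)$ against the same graph with a clique planted on a uniformly random $\kappa$-set. The two error probabilities of every randomized polynomial-time test sum to at least $1-o(1)$.

**Theorem 4.** *Assume the planted clique hypothesis. In the random sign model, let $m\le K$, $\kappa\to\infty$ and $\limsup\log\kappa/\log K<1/2$. Every randomized polynomial-time algorithm has success probability $o(1)$ in each of the following tasks:*

1. *classifying a test vertex from a uniformly chosen principal community;*
2. *finding a set $S\supseteq D$ with $|S|\le\kappa^2/\log^2K$.*

Take $\kappa$ close to $\min\{s,\sqrt K\}$ and $L=2\log n$. Then (2) matches $I_{\rm score}$ up to an arbitrarily small power of $n$. Part 2 also limits dimension reduction directly. With $K^{1/2-\eta}$ principal communities, no efficient rule can keep all of them using only $K^{1-3\eta}$ coordinates.

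### E. The Threshold at $n^{2/3}$

**Corollary 1.**

1. *If $K\le n^{2/3}$ and $L\le ms$, the fast version attains the optimal separation of Theorem 1 up to a constant factor, for every $s$ and $\rho$.*
2. *Let $K=n^{\alpha+o(1)}$, $s=n^{\beta+o(1)}$ and $I=n^\gamma$, where $0<\beta\le\alpha<1$. Let $\rho=0$ or $\rho\ge m^{-2}$, and put*
$$\gamma_{\rm stat}=\begin{cases}\frac34(\alpha+\beta-1)_+,&\rho=0,\\[2pt] \frac12(\alpha+\beta-1)_+,&\rho\ge m^{-2},\end{cases}\qquad \gamma_{\rm poly}=\max\{\gamma_{\rm stat},\ \min(\beta,\tfrac\alpha2)+\alpha-1\}.$$
*For large $n$, the worst-case error over $\mathcal B(s,\rho,I)$ behaves as follows.*
   - *If $\gamma<\gamma_{\rm stat}$, it exceeds $n^{-2}$ for every classifier.*
   - *If $\gamma_{\rm stat}<\gamma<\gamma_{\rm poly}$, it is at most $n^{-2}$ for the exhaustive version. Under the planted clique hypothesis, it tends to $1$ for every polynomial-time classifier.*
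   - *If $\gamma>\gamma_{\rm poly}$, it is at most $n^{-2}$ for the fast version.*

*The middle range is nonempty exactly when $1-\alpha<\beta<\alpha-1/3$ for $\rho=0$, and exactly when $1-\alpha<\beta<2\alpha-1$ for $\rho\ge m^{-2}$. In both cases, such a $\beta$ exists if and only if $\alpha>2/3$.*

In the middle range, Step 5 succeeds as soon as it is given $D$. The computational difficulty lies entirely in finding the principal communities.

## IV. Examples

The table evaluates Corollary 1 for $\rho\ge m^{-2}$. Entries are required separations, up to $n^{o(1)}$. The polynomial-time column assumes the planted clique hypothesis wherever it exceeds the preceding column.

| $K$ | $s$ | $D$ known, or exhaustive search | Polynomial time | No bound on $\lvert D\rvert$ |
|---|---|---|---|---|
| $n^{0.6}$ | $n^{0.5}$ | $n^{0.05}$ | $n^{0.05}$ | $n^{0.1}$ |
| $n^{0.8}$ | $n^{0.2}$ | $1$ | $1$ | $n^{0.3}$ |
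| $n^{0.8}$ | $n^{0.4}$ | $n^{0.1}$ | $n^{0.2}$ | $n^{0.3}$ |
| $n^{0.8}$ | $n^{0.7}$ | $n^{0.25}$ | $n^{0.25}$ | $n^{0.3}$ |

In every row, exploiting redundancy saves a power of $n$, which supports the finite-sample advantage reported in [2]. In the third row, only part of that saving is available in polynomial time.

## V. Conclusion

Up to $K=n^{2/3}$, two community scores match an oracle that knows the principal communities, within a constant factor in separation. Beyond that exponent, the planted clique hypothesis rules out such a guarantee for every polynomial-time method, and the same two scores attain the best achievable exponent.

The results assume equal community sizes and a known bound $s$. In the hard examples, the principal classes form a vanishing fraction of all classes, so the error tending to $1$ refers to those classes. Sharp logarithmic factors in $I_{\rm score}$ and the extension to degree-corrected models remain open.

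## References

[1] C. Shen, Q. Wang, and C. E. Priebe, "One-hot graph encoder embedding," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023.

[2] C. Shen, Y. Dong, C. E. Priebe, J. Larson, H. Trinh, and Y. Park, "Principal graph encoder embedding and principal community detection," arXiv:2501.14939, 2025.

[3] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," *FOCS*, 2015.

[4] B. Liu, J. Wang, and M.-C. Yue, "Optimal community recovery by spectrally initialized variational EM in general stochastic block models," arXiv:2610.04376, 2026.

[5] Y. Chen and J. Xu, "Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices," *J. Mach. Learn. Res.*, 2016.

[6] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein, "Stochastic block models with many communities and the Kesten–Stigum bound," arXiv:2503.03047, 2025.

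[7] B. Even, C. Giraud, and N. Verzelen, "Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering," preprint, 2025.

[8] C. Butucea and Y. I. Ingster, "Detection of a sparse submatrix of a high-dimensional noisy matrix," *Bernoulli*, 2013.

[9] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 2015.

[10] B. Hajek, Y. Wu, and J. Xu, "Computational lower bounds for community detection on random graphs," *COLT*, 2015.

[11] M. Brennan, G. Bresler, and W. Huleihel, "Universality of computational lower bounds for submatrix detection," *COLT*, 2019; arXiv:1902.06916.

[12] M. Oren-Loberman, D. Jerbi, T. Bendory, and W. Huleihel, "Inhomogeneous submatrix detection," arXiv:2603.09602, 2026.

[13] P. R. Gerber and Y. Polyanskiy, "Likelihood-free hypothesis testing," *IEEE Trans. Inf. Theory*, 2024.

[14] P. R. Gerber, Y. Han, and Y. Polyanskiy, "Minimax optimal testing by classification," *COLT*, 2023.

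[15] G. Kumar, Y. Pote, and J. Scarlett, "Asymmetric likelihood-free hypothesis testing," arXiv:2610.29798, 2026.

[16] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, "Optimal algorithms for testing closeness of discrete distributions," *SODA*, 2014.

[17] I. Diakonikolas and D. M. Kane, "A new approach for testing properties of discrete distributions," *FOCS*, 2016.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

## APPENDIX

We use the following notation and standard facts [18], [19].

- Put $M=r^2\ge m^2/36$ and $q(\lambda,\mu)=(\lambda-\mu)^2/(\lambda+\mu+1)$. All counts in Step 1 are independent, and $N^j(y,k)\sim\operatorname{Bin}(M,B(y,k))$.
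- A variable $\xi$ is *sub-Gaussian* if $\Pr(|\xi|\ge t)\le2e^{-ct^2}$, or equivalently if $\mathbb E|\xi|^j\le(C\sqrt j)^j$ for all $j\ge1$. Centering preserves this property. For independent sub-Gaussian $\xi_1,\dots,\xi_d$ and $x\ge1$, each of the bounds
$$\Big|\sum a_i(\xi_i-\mathbb E\xi_i)\Big|\le C\|a\|\sqrt x,\qquad \sum\xi_i^2\le C(d+x)$$
fails with probability at most $e^{-x}$.
- We use two forms of Bernstein's inequality. A sum of independent centered variables bounded by $1$, with total variance at most $V$, exceeds $t$ with probability at most $\exp(-t^2/(2V+2t/3))$. If independent centered $Y_i$ satisfy $\mathbb E|Y_i|^j\le v_iC^jj!$ for all $j\ge2$, then $|\sum Y_i|\le C'(\sqrt{x\sum v_i}+x)$ except with probability $e^{-x}$, for $x\ge1$.
- If two laws have Hellinger affinity $\mathsf a$, every test between them errs with probability at least $\mathsf a^2/4$ under one of them.
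- An event is *likely* if it fails with probability at most $e^{-5L}$. Any $10K^2\le e^{2L}$ likely events hold together except with probability $e^{-3L}$.

### Preliminary Lemmas

**Lemma 1.** *Let $N\sim\operatorname{Bin}(M,\lambda/M)$, $\theta(\lambda)=\mathbb E\sqrt N$ and $\xi=\sqrt N-\theta(\lambda)$. Then*

$$\mathbb E|\xi|^j\le\min(1,\lambda)(C\sqrt j)^j\quad(j\ge2),\qquad(\theta(\lambda)-\theta(\mu))^2\ge q(\lambda,\mu)/4.$$

*Proof.* If $|\sqrt N-\sqrt\lambda|\ge t$, then $|N-\lambda|\ge t\max(t,\sqrt\lambda)$. By Bernstein's inequality, this has probability at most $2e^{-3t^2/8}$. The moment bound follows for $\lambda\ge1$.

Let $N^-\sim\operatorname{Bin}(M-1,\lambda/M)$. For $\lambda<1$, the same tail bound for $N^-$ gives

$$\mathbb E|\xi|^j\le2^j\,\mathbb EN^{j/2}=2^j\lambda\,\mathbb E(N^-+1)^{j/2-1}\le\lambda(C\sqrt j)^j.$$

Finally, Jensen's inequality gives

$$\theta'(\lambda)=\mathbb E\big(\sqrt{N^-+1}-\sqrt{N^-}\big)\ge\mathbb E\frac1{2\sqrt{N^-+1}}\ge\frac1{2\sqrt{\lambda+1}}.$$

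Integrating proves the second claim. ∎

**Lemma 2.** *Let $N,N'$ be independent binomials with $M$ trials and means $\lambda,\mu$. Put $\sigma=\lambda+\mu+1$ and $w=(N-N')/(N+N'+1)$. Then $\zeta=\sqrt\sigma\,w-(\lambda-\mu)/\sqrt\sigma$ is sub-Gaussian, and $(\lambda-\mu)\mathbb Ew\ge c\,q(\lambda,\mu)$.*

*Proof.* We have

$$\sqrt\sigma\,\zeta=(N-\lambda)-(N'-\mu)-w(N+N'-\lambda-\mu).$$

Since $|w|\le1$, it follows that $|\zeta|\le2(|N-\lambda|+|N'-\mu|)/\sqrt\sigma$. Bernstein's inequality gives $\Pr(|\zeta|\ge t)\le4e^{-ct^2}$ for $t\le2\sqrt\sigma$. As $|\zeta|\le2\sqrt\sigma$ always, $\zeta$ is sub-Gaussian.

For the mean, assume $\lambda>\mu$ and regard $\mathbb Ew$ as a function of $\mu$. It vanishes at $\mu=\lambda$. With $N''\sim\operatorname{Bin}(M-1,\mu/M)$ independent of $N$,

$$-\frac{d}{d\mu}\mathbb Ew=\mathbb E\frac{2N+1}{(N+N''+1)(N+N''+2)}.$$

By the Chebyshev and Markov inequalities, $|N-\lambda|\le\sqrt{2\lambda}$ and $N''\le2\lambda$ hold together with probability at least $1/4$. On this event, $2N+1\ge(\lambda+1)/3$ and $N+N''+2\le4(\lambda+1)$. Integrating gives $\mathbb Ew\ge c(\lambda-\mu)/(\lambda+1)\ge c(\lambda-\mu)/\sigma$. ∎

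**Lemma 3.** *Let $B\in\mathcal B(s,\rho,I)$, and let $y,z$ be nonequivalent. Put $\lambda_k=MB(y,k)$, $\mu_k=MB(z,k)$ and*

$$Q=\sum_kq(\lambda_k,\mu_k),\qquad R=\sum_k(\sqrt{\lambda_k}-\sqrt{\mu_k})^2\ge\frac{mI}{36}.$$

*Then $Q\ge R^2/(s+R)$ and $Q\ge cvR$. If $z$ is redundant, then also $Q\ge v_0R/2$, where $v_0=\min(1,Mp)$. For every constant $C_1$ there is a $C$ such that $I\ge CI_{\rm stat}$ implies*

$$Q\ge C_1\big(mL+\sqrt{smL}\big).\tag{3}$$

*Proof.* Write $h_k=(\sqrt{\lambda_k}-\sqrt{\mu_k})^2$ and $\phi(x)=x/(1+x)$. Then $q(\lambda_k,\mu_k)\ge h_k\phi(\lambda_k+\mu_k)$.

We have $\lambda_k+\mu_k\ge h_k$, at most $s$ of the $h_k$ are nonzero, and $x\phi(x)$ is convex. Hence $Q\ge R^2/(s+R)$. The other two bounds follow from $\mu_k\ge M\rho$ and, for redundant $z$, from $\mu_k=Mp$.

For (3), put $x=mL$. The assumption gives

$$R\ge C'\big(x+\min\{s^{3/4}x^{1/4},\sqrt{sx}/v\}\big),$$

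with $C'\ge1$ as large as desired. If $s\le x$, then $Q\ge R/2\ge C'x/2$. If $s>x$ and $R\ge C's^{3/4}x^{1/4}$, then $Q\ge\min\{R/2,R^2/(2s)\}\ge C'\sqrt{sx}/2$. In the remaining case, $Q\ge cvR\ge cC'\sqrt{sx}$. ∎

**Lemma 4.** *Suppose (3) holds for all nonequivalent pairs, with $C_1$ large. For any fixed $\hat D\supseteq D$ with $|\hat D|\le2s$, Step 5 has $\operatorname{Err}\le e^{-3L}$.*

*Proof.* Let $y$ be equivalent to the true class, and let $z$ not be. Let $w_k$ be the weights in $U_{yz}$, with $\sigma_k,\zeta_k$ as in Lemma 2. Put

$$W=\sum_{k\in\hat D}w_k(\lambda_k-\mu_k),\qquad V=\sum_{k\in\hat D}\sigma_kw_k^2.$$

The two rows differ only on $D$, so $\mathbb EW\ge cQ$. Moreover,

$$W-\mathbb EW=\sum_{k\in\hat D}\frac{\lambda_k-\mu_k}{\sqrt{\sigma_k}}(\zeta_k-\mathbb E\zeta_k),\qquad V\le2Q+2\sum_{k\in\hat D}\zeta_k^2.$$

Since $Q\ge C_1L$, the events $W\ge cQ/2$ and $V\le C(Q+s)$ are likely.

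Given the weights, $U_{yz}$ is a linear combination of independent edge indicators with coefficients in $[-1,1]$. Its mean is $W/(2r)$, and its variance is at most $2V/r$. On the two events above, Bernstein's inequality and (3) give

$$\Pr(U_{yz}\le0\mid w)\le\exp\Big(-\frac{cW^2}{r(V+W)}\Big)\le\exp\Big(-\frac{c'Q^2}{m(Q+s)}\Big)\le e^{-5L}.$$

Thus, except with probability $e^{-3L}$, all such pairs satisfy $U_{yz}=-U_{zy}>0$. The candidate is then equivalent to the true class once that class has been examined, and it remains so. ∎

For selection, assume $s<K/2$. Put $\theta_0=\theta(Mp)$ and $u(y,k)=\theta(MB(y,k))-\theta_0$. The matrix $u$ is symmetric and vanishes outside $D\times D$. Write $u_k$ for its $k$th column.

Compare a principal class with a redundant one in Lemmas 1 and 3. If $I\ge CI_{\rm stat}$, then

$$\|u_k\|^2\ge\max\Big\{\frac{C_1}4(\sqrt{sL}+L),\ c\,v_0\,mI\Big\}\qquad(k\in D).\tag{4}$$

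Each redundant column of $X^1$ is likely to have its mean within $C\sqrt{L/K}$ of $\theta_0$. More than half of the columns are redundant, so these events imply

$$|\hat\theta-\theta_0|\le C\sqrt{L/K}.\tag{5}$$

**Lemma 5.** *Fix a set $F$ of index pairs and $x\ge\max\{1,L|F|/K\}$. Put $\|u\|_F^2=\sum_Fu(y,k)^2$ and $V_F=\sum_F\min\{1,MB(y,k)\}^2$. Outside an event of probability $e^{-x}$, inequality (5) implies*

$$\Big|\sum_FG-\|u\|_F^2\Big|\le\tfrac12\|u\|_F^2+C\big(\sqrt{xV_F}+x\big).$$

*Proof.* Let $\xi,\xi'$ be the centered versions of $X^1,X^2$, and put $\Delta=\hat\theta-\theta_0$. Entrywise,

$$G=u^2+\xi\xi'+u(\xi+\xi')-2\Delta u-\Delta(\xi+\xi')+\Delta^2.$$

Lemma 1 gives $\mathbb E|\xi\xi'|^j\le\min(1,MB)^2C^jj!$. So, outside an event of probability $e^{-x}$,

$$\Big|\sum_F\xi\xi'\Big|\le C(\sqrt{xV_F}+x),\quad\Big|\sum_Fu(\xi+\xi')\Big|\le C\|u\|_F\sqrt x,\quad\Big|\sum_F(\xi+\xi')\Big|\le C\sqrt{|F|x}.$$

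By (5), $\Delta^2|F|\le Cx$. The three terms containing $\Delta$ therefore contribute at most $C(\|u\|_F\sqrt x+x)$ in absolute value. Finish with $C\|u\|_F\sqrt x\le\frac12\|u\|_F^2+C'x$. ∎

### Proof of Theorem 1

The proof has three parts: (i) the upper bound, (ii) the lower bound for $s\le mL$, and (iii) the lower bound for $s>mL$.

**(i)** The set $\hat D$ is independent of $N^3,N^4,T$. By Lemma 4, it suffices to treat $s<K/2$ and show that $\hat D=D$ except with probability $e^{-3L}$.

For $S\ne D$ with $|S|\le s$, put $t_-=|D\setminus S|$, $t_+=|S\setminus D|$ and $t=t_-+t_+$. The sets

$$F_-=(D\times D)\setminus(S\times S),\qquad F_+=(S\times S)\setminus(D\times D)$$

each have at most $2st\le Kt$ elements. Also $\|u\|_{F_+}=0$ and $\|u\|_{F_-}^2\ge\sum_{k\in D\setminus S}\|u_k\|^2$.

Apply Lemma 5 to both sets with $x=7tL$. At most $K^t\le e^{tL}$ sets $S$ have a given $t$, so the exceptional events have total probability at most $\sum_{t\ge1}2e^{-6tL}\le e^{-5L}$. Put $g=\sqrt{sL}+L$. Outside these events and under (5), inequality (4) gives

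$$\sum_{F_-}G-\sum_{F_+}G\ge\frac{C_1}8t_-g-C_2tg$$

for an absolute constant $C_2$. Take $C_0=2C_2$. The objective at $D$ then exceeds the objective at $S$ by at least

$$(C_1/8-3C_2)\,t_-g+C_2t_+g,$$

which is positive for large $C_1$.

**(ii)** Let $d\ge s/4$ be the largest power of $2$ not exceeding $s-2$, and put $J=\{3,\dots,d+2\}$. Let $\mathbf H$ be the symmetric Sylvester–Hadamard matrix of order $d$. On $J\times J$, set $B=(7+\mathbf H)/16$ entrywise.

For $k\in J$, the entries $B(1,k)$ and $B(2,k)$, with their symmetric copies, will lie in $[\rho,1/8]$. All other entries equal $1/4$. Then $D=\{1,2\}\cup J$ for every choice, so knowledge of $D$ is of no use.

Any two nonequivalent rows other than the pair $\{1,2\}$ differ by at least $1/8$ in at least $d/2$ places. Their separation is at least $cms$. Since $L\le ms$ gives $I_{\rm stat}\le2ms$, only the pair $\{1,2\}$ needs further attention.

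Suppose $s\le mL$, so that $I_{\rm stat}\le2L$. For $k\in J$, set

$$\sqrt{B(1,k)}=\frac14,\qquad\sqrt{B(2,k)}=\frac14+\frac1{20}\sqrt{\frac L{md}}.$$

These entries lie in $[1/16,1/8]$, and the pair has separation $L/400$. By (1), every classifier has error at least $\frac14e^{-L/100}$. This exceeds $e^{-L}$ because $L\ge\log512$.

**(iii)** Suppose $s>mL$, so that $I_{\rm stat}$ is at most twice its second summand. For a small absolute constant $c_0$, put

$$h=\max(\rho,m^{-2}),\quad t=(c_0mL/s)^{1/4}\le1,\quad\delta=t\sqrt h/m,\quad a=\rho+\delta,\quad b=\rho.$$

Independently for $k\in J$, let $(B(1,k),B(2,k))$ equal $(h,h)$, $(a,b)$ or $(b,a)$ with probabilities $\frac12,\frac14,\frac14$.

Except with probability $e^{-d/8}\le e^{-2L}$, at least $d/4$ of these pairs are unequal. Using $\delta\ge t/m^2$ and $\rho/h=v$, the separation of classes $1$ and $2$ is then at least

$$\frac{md}4\cdot\frac{\delta^2}{4a}\ge c\,ms\min\Big\{\delta,\frac{\delta^2}\rho\Big\}\ge c\min\Big\{\frac{st}m,\frac{st^2}{mv}\Big\}\ge c'I_{\rm stat}.$$

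We now compare the two hypotheses that the test vertex has class $1$ or class $2$, averaging over $B$. For each $k\in J$, the relevant data are the edges to community $k$ from community $1$, from community $2$ and from the test vertex. These data are independent across $k$. All other edges are independent of them and have the same law under both hypotheses.

Write $P_x=\operatorname{Bern}(x)^{\otimes m^2}$ and $T_x=\operatorname{Bern}(x)^{\otimes m}$, and denote product measures by juxtaposition. The two laws for one $k$ are

$$f_1=\tfrac12P_hP_hT_h+\tfrac14P_aP_bT_a+\tfrac14P_bP_aT_b,\qquad f_2=\tfrac12P_hP_hT_h+\tfrac14P_aP_bT_b+\tfrac14P_bP_aT_a.$$

Let $\|\cdot\|$ be the $L^2$ norm of the density with respect to the corresponding product of $\operatorname{Bern}(h)$ laws. Since $f_1+f_2\ge P_hP_hT_h$,

$$H^2:=\sum(\sqrt{f_1}-\sqrt{f_2})^2\le\|f_1-f_2\|^2=\tfrac1{16}\|P_aP_b-P_bP_a\|^2\,\|T_a-T_b\|^2.$$

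Put $\bar x=(x-h)/\sqrt{h(1-h)}$. Both $h-b$ and $\delta$ lie in $[0,\sqrt h/m]$. Hence $\bar a^2,\bar b^2\le2/m^2$ and $(\bar a-\bar b)^2\le2t^2/m^2$.

The inner product of $\operatorname{Bern}(x)^{\otimes j}$ and $\operatorname{Bern}(x')^{\otimes j}$ is $(1+\bar x\bar x')^j$. Thus $\|P_b\|^2\le e^2$, and for $j\le m^2$,

$$\|\operatorname{Bern}(a)^{\otimes j}-\operatorname{Bern}(b)^{\otimes j}\|^2=\sum_{i\ge1}\binom ji(\bar a^i-\bar b^i)^2\le j(\bar a-\bar b)^2\sum_{i\ge1}\frac{i^22^{i-1}}{i!}\le\frac{Cjt^2}{m^2}.$$

Also $\|P_aP_b-P_bP_a\|\le2\|P_b\|\,\|P_a-P_b\|$. It follows that $H^2\le Ct^4/m=Cc_0L/s$.

For small $c_0$, the two full mixtures have affinity $(1-H^2/2)^d\ge e^{-L/4}$. The test that asks whether $\hat y=1$ therefore errs with probability at least $\frac14e^{-L/2}$ under one hypothesis. When at least $d/4$ pairs are unequal, classes $1$ and $2$ are each equivalent only to themselves, so an error of this test is a classification error. Some $B\in\mathcal B(s,\rho,cI_{\rm stat})$ consequently has

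$$\operatorname{Err}\ge\tfrac14e^{-L/2}-e^{-2L}>e^{-L}.\qquad∎$$

### Proof of Theorem 2

By Lemma 4, it suffices to treat $s<K/2$. We show that, except with probability $e^{-3L}$, one score ranks every principal community above every redundant one. By assumption, (4) holds, and either $mI\ge CsL$ or $mI\ge C\sqrt{KL}$.

**(i)** Suppose $mI\ge CsL$. Each entry of $X^1$ is likely to be within $C_3\sqrt L$ of its mean. Redundant communities then have range at most $2C_3\sqrt L$.

For $k\in D$, compare class $k$ with a redundant class. Lemma 3 gives $R\ge CsL/36\ge s$, so $\|u_k\|^2\ge Q/4\ge R/8$. The column $u_k$ has at most $s$ nonzero entries. For large $C$, one of them exceeds $4C_3\sqrt L$ in absolute value. The column also has a zero entry, so $\operatorname{range}(k)>2C_3\sqrt L$.

**(ii)** Suppose $mI\ge C\sqrt{KL}$. Apply (5) and Lemma 5 to each column with $x=5L$. Here $V_F\le Kv_0^2+s$. With

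$$\tau=C_4\big(v_0\sqrt{KL}+\sqrt{sL}+L\big),$$

redundant communities have energy at most $\tau$, and each $k\in D$ has energy at least $\|u_k\|^2/2-\tau$. For large $C$ and $C_1$, inequality (4) gives $\|u_k\|^2>4\tau$. ∎

### Proof of Inequality (2)

Note that $\varepsilon\le1/(100\log n)$. A principal row differs from the redundant row in $\kappa-1$ places. Two principal rows carry independent signs in $\kappa-2$ common columns. By Hoeffding's inequality, all principal pairs differ in at least $(\kappa-2)/4$ columns, except with probability $\kappa^2e^{-(\kappa-2)/8}=o(1)$. Each differing column contributes at least $mp\varepsilon^2/6=c/(m\log n)$ to the separation. ∎

### Proof of Theorem 3

We use the second-moment method for sparse mixtures [20]. Let $P_0$ and $P_\pm$ be the laws of a block of $m^2$ independent edges with probabilities $p$ and $p(1\pm\varepsilon)$. Put $\bar P=(P_++P_-)/2$. Then

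$$1+\chi^2(\bar P\|P_0)\le\Big(1+\frac{p\varepsilon^2}{1-p}\Big)^{m^2}\le2.$$

Fix $k\ne l$ and condition on $k\in D$ and $l\notin D$. Consider the edges touching community $k$ or $l$. Given $D$, they have the same law as in $G(n,p)$, except that the blocks $(k,j)$ with $j\in D\setminus\{k\}$ have independent laws $\bar P$.

Let $O$ be the overlap of two independent uniform $(\kappa-1)$-subsets of a $(K-2)$-set. Averaging over $D$, the divergence of these edges from their law in $G(n,p)$ satisfies

$$1+\chi^2\le\mathbb E2^O=\sum_j\mathbb E\binom Oj\le\Big(1+\frac{\kappa-1}{K-2}\Big)^{\kappa-1}=1+o(1).$$

So the conditional probability that $k$ outscores $l$ is within $o(1)$ of its value under $G(n,p)$, uniformly in $(k,l)$. The pair in the theorem is uniform over ordered pairs. Under $G(n,p)$, the events for $(k,l)$ and $(l,k)$ are disjoint, so their average probability is at most $1/2$. ∎

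### Proof of Theorem 4

We first (i) turn a planted clique instance into a labelled graph, and then obtain a test from (ii) a classifier or (iii) a selected set. As in [11], we allow exact evaluation of explicit probabilities. Rounding to polynomially many bits changes total variation by $o(1)$.

**(i)** Define $P_0,P_\pm,\bar P$ as above, now for blocks of $M'=(m+1)^2\le4m^2$ possible edges. If a block contains $N$ edges, then

$$\frac{dP_\pm}{dP_0}=(1\pm\varepsilon)^N\Big(1\mp\frac{\varepsilon p}{1-p}\Big)^{M'-N}\le\exp\Big(\pm\frac{\varepsilon(N-M'p)}{1-p}\Big).$$

On $\Omega=\{|N-M'p|\le0.3/\varepsilon\}$, this is at most $e^{0.4}<3/2$.

We have $\varepsilon^2M'p\le4\cdot10^{-4}/\log n$. Under $P_\pm$, the mean of $N$ is therefore within $0.1/\varepsilon$ of $M'p$, and its variance is at most $2M'p$. Bernstein's inequality gives

$$P_\pm(\Omega^c)\le2\exp\Big(-\frac{0.04}{4\varepsilon^2M'p+0.4\varepsilon/3}\Big)\le2n^{-3}.$$

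Hence $P_1=\bar P(\cdot\mid\Omega)$ satisfies $P_1\le2P_0$, and $2P_0-P_1$ is a probability law. Both $P_1$ and $2P_0-P_1$ can be sampled in polynomial time by drawing $N$ and placing the edges uniformly.

Given a graph $\Gamma$ on $K$ vertices, replace each vertex by a community of $m+1$ vertices. Within communities, draw edges independently with probability $p$. Between two communities, draw the block from $P_1$ if they are adjacent in $\Gamma$, and from $2P_0-P_1$ otherwise. Since $m\le K$, this takes time polynomial in $K$.

A fair edge of $\Gamma$ produces a block with law exactly $P_0$. Under the null, all output edges are therefore independent with probability $p$. With a clique on $D$, the blocks between distinct members of $D$ have law $P_1$. Jointly with $D$, the output is then within total variation $2\kappa^2n^{-3}=o(1)$ of the random sign model with one extra vertex per community.

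**(ii)** Hold out the extra vertices. Classify each separately, using the labelled graph on the other $n$ vertices and its edges to them. Let $\Phi$ count the held-out vertices assigned to their own community. Declare a clique if $\Phi\ge\sqrt\kappa$.

Under the null, the $K$ outputs are identically distributed given the labelled graph. Thus $\mathbb E\Phi=1$, and a clique is declared with probability at most $\kappa^{-1/2}$.

Suppose the classifier has success probability at least $\pi>0$ along a subsequence. Let $\Phi_D\le\kappa$ be the contribution of $D$ to $\Phi$. Principal classes are equivalent only to themselves with probability $1-o(1)$. Under the alternative, therefore,

$$\Pr(\Phi\ge\sqrt\kappa)\ge\frac{\mathbb E\Phi_D}\kappa-\kappa^{-1/2}\ge\pi-o(1).$$

The two error probabilities sum to at most $1-\pi+o(1)$ along the subsequence, contradicting the hypothesis.

**(iii)** Put $t=\lfloor\kappa^2/\log^2K\rfloor$. We may assume $t\ge\kappa$, since otherwise the task is impossible. Let $\Gamma^\pm$ be the $\pm1$ adjacency matrix of $\Gamma$, with zero diagonal. Run the selection algorithm on the labelled graph. Declare a clique if its output $S$ has $|S|\le t$ and the restriction of $\Gamma^\pm$ to $S$ has spectral norm at least $\kappa/2$.

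Under the alternative, this happens whenever the algorithm succeeds, because the clique alone has norm $\kappa-1$.

A symmetric $t\times t$ matrix with independent fair signs above a zero diagonal has norm at most $C(\sqrt t+x)$, except with probability $4e^{-x^2}$ [19, Corollary 4.4.8]. Take $x=\sqrt{2t\log K}$ and a union bound over at most $K^t$ sets. Under the null, with probability $1-o(1)$, every restriction of size at most $t$ has norm $O(\sqrt{t\log K})=o(\kappa)$. A nonvanishing success probability again contradicts the hypothesis. ∎

### Proof of Corollary 1

If $K\le n^{2/3}$, then $K\le m^2$ and $I_{\rm score}\le\sqrt L\le I_{\rm stat}$. Part 1 follows from Theorems 1 and 2.

For part 2, take $L=2\log n$. Then $I_{\rm stat}=n^{\gamma_{\rm stat}+o(1)}$ and $I_{\rm stat}+I_{\rm score}=n^{\gamma_{\rm poly}+o(1)}$. Theorems 1 and 2 give all the error bounds except the computational lower bound.

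If $\gamma_{\rm stat}<\gamma<\gamma_{\rm poly}$, choose $\beta'$ with

$$\gamma+1-\alpha<\beta'<\min(\beta,\alpha/2).$$

Use the random sign model with $p=1/4$ and $\kappa=\lfloor n^{\beta'}\rfloor$. Since $\gamma>0$, we have $1-\alpha<\alpha/2$, so $m\le K$ eventually and Theorem 4 applies. By (2), $B\in\mathcal B(s,\rho,n^\gamma)$ with probability $1-o(1)$. The worst-case error of every polynomial-time classifier therefore tends to $1$.

Finally, $\gamma_{\rm poly}>\gamma_{\rm stat}$ holds exactly when $\alpha+\beta>1$ and $3\alpha/2-1>\gamma_{\rm stat}$. Substituting the two formulas for $\gamma_{\rm stat}$ gives the stated ranges of $\beta$. ∎
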